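# Counting Clusters from Gradients Gathered During Training: The Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based partitioning groups federated clients by the spectrum of their time-averaged gradients. The gradients are evaluated at models chosen from earlier gradients, so their noise is shaped by feedback. We determine when clusters can be detected in such data, for Gaussian noise whose effective dimension $r$ is much larger than the number $C$ of clients. A corrected Gram matrix, computed from the gradients alone, with high probability does not overcount, whatever the losses and the training rule. If the gradient gaps between clusters span far fewer than $\sqrt{Cr}$ dimensions, it detects every cluster direction above an explicit threshold $\lambda_*$, which is polynomially smaller than the norm of the noise. For every admissible common noise covariance, no test is reliable below $\lambda_*$. We also locate the two points at which feedback defeats all tests: it can conceal clusters above $\lambda_*$ once the gaps span more than about $\sqrt{Cr}$ dimensions, or once the model carries more than about $Cr$ bits of control over the noise.

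## 1. Introduction

Clustered Federated Learning (CFL) trains one model for each group of similar clients (Sattler et al., 2020; Ghosh et al., 2020). Kim et al. (2024) find the groups from a *gradient profile*, the matrix whose columns are the clients' gradients averaged along training. They suggest reading the number of groups from the largest gap in its spectrum, and describe the estimation of this number as an open problem.

There are two obstacles. First, models have many more parameters than there are clients. Clusters then become detectable long before their signal exceeds the norm of the noise, so an analysis that only compares these two quantities cannot find the threshold.

Second, the noise covariance depends on the broadcast model, which depends on earlier noise. Kim et al. assume independent noise, which sets this dependence aside. The dependence matters: one data-dependent choice of model can open a large spectral gap among identical clients (Proposition 2). We therefore ask:

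*"At what signal strength do gradients gathered during training reveal how many clusters there are, and how much feedback can this answer withstand?"*

Our contributions are as follows.

**Algorithm design:** We count the negative eigenvalues of a $C\times C$ matrix modeled on the Bethe Hessian of community detection. The method uses no knowledge of the noise, the cluster sizes or the training rule.

**Theoretical analysis:** We prove that the count has a sharp threshold $\lambda_*$, determined by the covariances along the trajectory that actually occurred (Theorem 1). Each client may have its own covariance. No convexity, mixing or convergence is assumed.

**Optimality:** We prove lower bounds against all tests (Theorem 2). They match the constant in $\lambda_*$ and the exponents in both of our restrictions on feedback.

## 2. System Model

There are $C$ clients, each holding one of $D$ data distributions. Client $c$ has population loss $F_c$ on $\mathbb R^d$. In round $t\in[T]$, the Central Unit (CU) broadcasts a *probe* $\theta_t\in\Theta$. The probe is any function of the CU's past information $\mathcal F_{t-1}$.

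Each client returns the gradients $g^+_{c,t},g^-_{c,t}$ of the two halves of a fresh minibatch. Their mean $g_{c,t}$ is the usual minibatch gradient and may be used freely in training. Their difference is used only for calibration.

**Assumption 1 (Conditionally Gaussian noise).**
$$g^\pm_{c,t}=\nabla F_c(\theta_t)+\Sigma_c(\theta_t)^{1/2}(\gamma_{c,t}\pm\gamma'_{c,t}),$$
where all $\gamma_{c,t},\gamma'_{c,t}$ are independent standard normal vectors. The family $(\gamma_{c,t})_c$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The family $(\gamma'_{c,t})_{c,t}$ is independent of $\mathcal F_T$.

The profile $G\in\mathbb R^{d\times C}$ has columns $T^{-1}\sum_t g_{c,t}$. The multi-model profile of Kim et al. fits this form if the model index is made part of the probe and gradients are padded with zeros.

The *signal* $A$ has columns $T^{-1}\sum_t(\nabla F_c-\nabla\bar F)(\theta_t)$, where $\bar F=C^{-1}\sum_cF_c$. Its singular values are $s_1\ge s_2\ge\cdots$. Its rows are constant on clusters. Its rank is at most $D-1$, with equality when the $D$ averaged gradients are affinely independent.

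**Problem 1 (Counting clusters).** *From the gradients alone, estimate $1+\operatorname{rank}A$ and the row space of $A$.*

The answer involves the random quantities
$$\bar\Sigma_c=\frac1{T^2}\sum_t\Sigma_c(\theta_t),\qquad N=\big[\operatorname{tr}\bar\Sigma_c\bar\Sigma_{c'}\big]_{c,c'},\qquad \lambda_*=\|N\|^{1/4}.$$
It also involves the *gap dimension*
$$k=\dim\operatorname{span}\{\nabla F_c(\theta)-\nabla F_{c'}(\theta):c,c'\in[C],\ \theta\in\Theta\}.$$
Always $k\le d$. If clients differ only in their labels and train a linear, logistic or softmax layer on fixed features, the gaps do not depend on $\theta$, and $k\le D-1$.

**Notation:** $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The vector $\operatorname{diag}X$ is the diagonal of $X$, and $\operatorname{Diag}x$ is the diagonal matrix built from $x$. We fix $\eta,\varepsilon\in(0,\frac12]$ and $\kappa\ge1$. Constants in $\lesssim$ and $O(\cdot)$ depend only on these, and $o(1)$ refers to $C\to\infty$.

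## 3. Algorithm

**Algorithm 1** Corrected profile count

**Input:** gradients $g^\pm_{c,t}$, margin $\varepsilon$

1. Form the profile $G$.
2. Set $\delta_{c,t}=(g^+_{c,t}-g^-_{c,t})/(2T)$, $\ \delta_c=\sum_t\delta_{c,t}$ and $\hat w_c=\sum_t\|\delta_{c,t}\|^2$.
3. Set $\hat N_{cc'}=\langle\delta_c,\delta_{c'}\rangle^2\,1\{c\ne c'\}$ and $\hat\ell=(1+\varepsilon)\|\hat N\|^{1/2}$.
4. With $\hat V=\sum_{c,t}\delta_{c,t}\delta_{c,t}^\top$, let $\hat H$ be the compression to $\mathbf 1^\perp$ of
$$I-\frac{G^\top G-\operatorname{Diag}\hat w}{\hat\ell}+\frac{G^\top\hat VG}{\hat\ell^{\,2}}.$$

**Output:** $\hat K=1+\#\{\text{negative eigenvalues of }\hat H\}$, and the corresponding unit eigenvectors $y_1,y_2,\dots$, lowest eigenvalue first

**Calibration (Lines 2–3).** The half-batch differences contain no signal. They estimate each client's noise level and the threshold $\lambda_*$.

**Correction (Line 4).** Subtracting $\operatorname{Diag}\hat w$ removes the bias of the Gram matrix. The last term charges each direction in client space for the noise to which it was exposed. When feedback concentrates noise on a direction, the charge rises accordingly.

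**Complexity.** The matrix $\hat V$ need not be formed. Given the stored differences, the cost is $O(TC^2d+C^3)$ operations.

## 4. Theoretical Analysis

**Assumption 2 (High-dimensional noise).** For all $c$ and $\theta\in\Theta$, $\Sigma_c(\theta)\preceq\sigma^2I$ and $\operatorname{tr}\Sigma_c(\theta)\le\sigma^2r$. Also $r\ge C^{1+\eta}$, $T\ge C^\eta$, and $\lambda_*^4\ge Cr\sigma^4/(\kappa T^2)$ almost surely.

The last condition limits anisotropy. It holds with $r=d$ when all covariance eigenvalues lie in $[\sigma^2/\sqrt\kappa,\sigma^2]$.

**Assumption 3 (Feedback capacity).** For each $c$, the set $\{\Sigma_c(\theta)/\sigma^2:\theta\in\Theta\}$ contains a $1/C$-net in operator norm of size $e^h$, where $h\le rC^{1-\eta}$.

If models are stored with $b$ bits per parameter, then $h\le bd$ with no smoothness at all. When $r=d$, the assumption then only asks that $C^{1-\eta}\ge b$.

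### (1) Counting performance

The following is proved in Appendices B.1–B.4.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There is a constant $c_1$ such that, for all large $C$ and every probe rule, the following hold with probability at least $1-C^{-10}$.*

*(a) $\hat K\le1+\operatorname{rank}A\le D$.*

*(b) $\hat K-1\ge\#\big\{j:s_j\ge c_1\big(\lambda_*+\sigma\sqrt{\min(k,r)/T}\big)\big\}$.*

*(c) If $k\le C^{-\eta}\sqrt{Cr}$ and $D\le C^{1-\eta}$, then*
$$\#\{j:s_j\ge(1+\varepsilon)\lambda_*\}\ \le\ \hat K-1\ \le\ \#\{j:s_j>\lambda_*\}.$$

In particular, in case (c), $\hat K=D$ as soon as $s_{D-1}\ge(1+\varepsilon)\lambda_*$. The clusters may have any sizes. The noise in $G$ has norm of order $(r/C)^{1/4}\lambda_*$, so detection takes place well inside the noise.

### (2) Clustering performance

**Proposition 1.** *In the setting of Theorem 1(c), let $\Pi$ project onto the row space of $A$. On the same event, every $j$ with $s_j\ge(1+\varepsilon)\lambda_*$ satisfies*
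$$\|(I-\Pi)y_j\|^2\lesssim(\lambda_*/s_j)^4+C^{-\eta/2}.$$
*Moreover, $\|\Pi y_1\|\gtrsim1$ whenever $s_1\ge(1+\varepsilon)\lambda_*$.*

**Remark 1 (Number of rounds).** Take two equal clusters with a fixed gradient gap of length $\Delta$ and a common time-averaged covariance $\Sigma$. Then $s_1^2=C\Delta^2/4$, and the threshold is crossed at
$$T_*=\frac4{\Delta^2}\sqrt{\frac{\operatorname{tr}\Sigma^2}{C}}.$$
The signs of $y_1$ misplace a fraction $O((T_*/T)^2+C^{-\eta/2})$ of the clients. The bound of Kim et al. (2024, Eq. 22) becomes informative at order $C\operatorname{tr}\Sigma/\Delta^2$ rounds, which is larger by a factor of order $C^{3/2}\sqrt r$.

### (3) Optimality

Call a random two-cluster instance *undetectable* if there is a one-cluster instance, with the same covariances and probe rule, such that every test between them has total error probability bounded away from zero as $C\to\infty$. The statements about $s_1$ below hold with probability tending to one.

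**Theorem 2.**

*(a) (The constant.) Fix $\beta\in(0,1)$. For every common, constant covariance satisfying Assumption 2 and every probe rule, there is an undetectable instance with $k=1$ and $s_1=(\beta+o(1))\lambda_*$.*

*(b) (Steering the signal.) Let $d\ge C^{1+\eta}$, $k\le d$, $k\to\infty$ and $T\ge\max(k^2,C)$, with $C$ even. There is an undetectable instance with strongly convex quadratic losses, covariance $\sigma^2I$, gap dimension $k$ and $s_1^2\ge\sigma^2k/(5T)$.*

*(c) (Steering the noise.) For every $B>0$, there is an undetectable instance with $k=1$ and $s_1=(B+o(1))\lambda_*$. It satisfies Assumptions 1 and 2, with $\kappa$ depending only on $B$, and it has $h\le rC^{1+2\eta}$.*

Thus the threshold in Theorem 1(c) is exact, and Theorem 1(b) has the right order for every gap dimension. Neither $k\ll\sqrt{Cr}$ nor $h\ll Cr$ can be relaxed by a power of $C$, whatever the algorithm.

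The uncorrected spectrum can mislead even within our assumptions.

**Proposition 2 (A spurious gap).** *For every $B>0$, there is a one-cluster instance satisfying Assumptions 1–3, with $\kappa$ depending only on $B$, in which the CU makes one data-dependent choice of probe. With probability tending to one, the two largest squared singular values of the centered profile differ by at least $B\lambda_*^2$.*

## 5. Conclusion and Discussion

Gradients gathered along a training trajectory support cluster detection at the same threshold as independently collected data. This remains true until feedback controls about $\sqrt{Cr}$ dimensions of the signal or about $Cr$ bits of the noise.

The results are asymptotic in $C$, and we report no experiments. Like Kim et al., we assume Gaussian noise. We also assume bounded anisotropy and $r\gg C$. Exact optimality is proved for a common covariance; when covariances differ between clusters, they may carry further information. Heavy-tailed noise and strongly spiked covariances remain open.

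## A. Related Work

**Clustered Federated Learning.** Sattler et al. (2020), Ghosh et al. (2020), Werner et al. (2023) and Kim et al. (2024) give sufficient separation conditions for clustering. They do not identify a detection threshold.

**Spiked matrices.** Sharp spectral thresholds go back to Baik et al. (2005). The closest results are those of Feldman (2023) and Montanari and Wu (2024), who treat very tall matrices with i.i.d. noise. In that case $\lambda_*$ is the known threshold. Zhang and Mondelli (2024) treat fixed row and column covariances. Removing the diagonal bias of a Gram matrix is standard (Ndaoud, 2022; Abbe et al., 2022). None of these models has feedback.

**The Bethe Hessian.** Counting communities by negative eigenvalues is due to Saade et al. (2014). It is analyzed for graphs with independent edges by Le and Levina (2022), Stephan and Zhu (2024), and Dong and McKenzie (2026). We show that the same form of correction cancels the effect of feedback.

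**Proof techniques.** The norm inequality used by Kim et al. (Bandeira et al., 2023) concerns a Gaussian matrix with fixed covariance. Martingale inequalities (Tropp, 2011; 2026) allow feedback and bound extreme eigenvalues, whereas we also need the resolvent. Our resolvent flow adapts the random characteristics of von Soosten and Warzel (2019). Controlling a matrix flow through traces of powers follows Eldan (2013). The lower bounds use the second moment method as in Perry et al. (2018), a prior familiar from heteroscedastic testing (Laurent et al., 2012), and Kalman innovations.

## B. Technical Results

**Proof Sketch.** Feedback can distort the noise of the Gram matrix in a few directions, but Assumption 3 keeps the distortion small on average (Lemma 1). For pure noise, the inverse of the corrected matrix follows an exact martingale. This martingale stays controlled when $\hat\ell>\lambda_*^2$, and it stays close to the identity on the cluster indicators (Lemma 2). These two facts determine the count.

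**Conventions.** In B.1–B.4, multiply all gradients by $\sqrt T/\sigma$. Let round $t$ occupy the times $u\in((t-1)/T,t/T]$, and write $\Sigma_c(u)=\Sigma_c(\theta_t)/\sigma^2$ there. After each round is filled with independent Brownian bridges, the noise part of $G$ is the endpoint $E(1)$ of a process with columns
$$dE_c=\Sigma_c(u)^{1/2}\,dB_c ,$$
where the $B_c$ are independent Brownian motions. Put
$$\bar\Sigma_c(u)=\int_0^u\Sigma_c,\quad V=\sum_c\bar\Sigma_c,\quad M=E^\top E-\operatorname{Diag}(\operatorname{tr}\bar\Sigma_c)_c,\quad J_c=E^\top\Sigma_cE,$$
$$\ell_0=\sqrt{Cr},\qquad\zeta=C^{-\eta/2},\qquad\Gamma=C^{\eta/16}.$$
Then $\Sigma_c\preceq I$, $\operatorname{tr}\Sigma_c\le r$, $C\le\zeta\ell_0$, $\ell_0^2/\kappa\le\lambda_*^4\le\ell_0^2$ and $\zeta\Gamma^4\to0$.

Let $U$ be an orthonormal basis of the span defining $k$, and $Z$ an orthonormal basis of the vectors that are constant on clusters. Both are deterministic. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O_a(C^{-a})$ for every $a$.

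We use two standard facts.

**(F1)** A continuous martingale started at zero reaches modulus $x$ while its quadratic variation is at most $w$ with probability at most $2e^{-x^2/(2w)}$. Hence, if $n\ge\log^2C$, any $e^{O(n)}$ such martingales are w.o.p. all $O(\sqrt{nw})$.

**(F2)** (Laurent and Massart, 2000.) For $\alpha_i\ge0$ and independent standard normals $\gamma_i$, we have $|\sum_i\alpha_i(\gamma_i^2-1)|\le2\|\alpha\|_2\sqrt x+2\|\alpha\|_\infty x$ with probability at least $1-2e^{-x}$.

Norms of linear, bilinear and symmetric quadratic forms are bounded through $1/4$-nets, which have at most $9^n$ points in dimension $n$.

### B.1. Uniform noise estimates

**Lemma 1.** *W.o.p., for all $u\le1$ and all $c$:*

*(i) $\|M\|\lesssim\ell_0$ and $\|E\|^2\le2r$;*

*(ii) $\|J_c-\operatorname{Diag}(\operatorname{tr}\Sigma_c\bar\Sigma_a)_a\|_F\lesssim\zeta\ell_0^2/\sqrt C$;*

*(iii) $\big\|E^\top VE-\int_0^u\big(\sum_cJ_c+\operatorname{Diag}(\operatorname{tr}\Sigma_cV)_c\big)\big\|\lesssim\zeta\ell_0^2$;*

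*(iv) $\|U^\top E\|^2\lesssim C+\min(k,r)$.*

*Proof.* Stop when $\|E\|^2=2r$. For predictable symmetric $Q,\Phi$ with $\|Q\|\le1$, the differential
$$\langle\Phi,E^\top Q\,dE+dE^\top QE\rangle=2\sum_c\langle QE\Phi e_c,dE_c\rangle\tag{1}$$
has quadratic variation rate at most $8r\|\Phi\|_F^2$.

(i) Take $Q=I$ and $\Phi=xx^\top$, with $x$ in a net. By (F1), $\|M\|\lesssim\sqrt{Cr}$. Thus $\|E\|^2\le r+o(r)$, and the stopping does not occur.

(ii) Let $Q$ range over the nets of Assumption 3, and $\Phi$ over a net of the Frobenius sphere. Itô's formula and (F1) give
$$\|E^\top QE-\operatorname{Diag}(\operatorname{tr}Q\bar\Sigma_a)_a\|_F\lesssim\sqrt{r(C^2+h)}\lesssim\zeta\ell_0^2/\sqrt C.$$
Replacing $Q$ by a matrix within distance $1/C$ adds at most $3r/\sqrt C$, which is smaller.

(iii) By Itô's formula, the matrix in question is $\int(E^\top V\,dE+dE^\top VE)$. Take $Q=V/C$ and argue as in (i). Its norm is $O(C\ell_0)=O(\zeta\ell_0^2)$.

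(iv) For unit $x,y$, the martingale $x^\top U^\top Ey$ has quadratic variation at most one. So $\|U^\top E\|^2\lesssim C+k$. Combine this with (i). ∎

### B.2. The resolvent martingale

**Lemma 2.** *Fix $\ell\in[\ell_0/\sqrt\kappa,2\ell_0]$, and let $H=I-M/\ell+E^\top VE/\ell^2$. W.o.p., if $\lambda_*^4\le(1-\varepsilon)\ell^2$, then at $u=1$*
$$H\succeq\frac I{2\Gamma},\qquad\|Z^\top H^{-1}Z-I\|=o(1),\qquad\|H^{-1}Z\|\lesssim1.$$

*Proof.* Put $m=M/\ell$, $j_c=J_c/\ell^2$ and
$$n_{ca}=\frac{\operatorname{tr}\Sigma_c\bar\Sigma_a}{\ell^2},\qquad\Lambda_{ca}=\frac{\operatorname{tr}\bar\Sigma_c\bar\Sigma_a}{\ell^2}.$$
Then $\dot\Lambda=n+n^\top$, and all entries of $n$ and $\Lambda$ lie in $[0,O(1/C)]$. In particular, $\|\Lambda(u)\|$ increases to $\lambda_*^4/\ell^2$.

While the bounds of Lemma 1 hold, $\|j_c\|\lesssim1/C$. Also, by (1),
$$\langle\Phi,dm\rangle\text{ has quadratic variation rate }O(\|\Phi\|_F^2/C).\tag{2}$$

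**The covariation map.** For symmetric $X$, define $S[X]\,du=dm\,X\,dm$, and put $x=\operatorname{diag}X$. Write $dm=\xi+\xi^\top$ with $\xi=E^\top dE/\ell$. The columns of $\xi$ are uncorrelated, with covariances $j_c\,du$. Therefore
$$\xi X\xi^\top=\sum_cx_cj_c\,du,\qquad\xi^\top X\xi=\operatorname{Diag}(\operatorname{tr}j_cX)_c\,du .$$
The matrix $\xi X\xi/du$ has columns $j_cXe_c$, so its Frobenius norm is $O(\|X\|/\sqrt C)$.

Lemma 1(ii) gives $\|j_c-\operatorname{Diag}(n_{ca})_a\|_*\lesssim\zeta$. It follows that
$$\Big\|S[X]-\sum_cx_cj_c-\operatorname{Diag}(nx)\Big\|\lesssim\zeta\|X\|,\tag{3}$$
$$\|S[X]-\operatorname{Diag}(\dot\Lambda x)\|_*\lesssim C\zeta\|X\|.\tag{4}$$
For $X\succeq0$, the inequality $dm\,X\,dm\preceq2\xi X\xi^\top+2\xi^\top X\xi$ gives
$$\|S[X]\|\lesssim\operatorname{tr}X/C.\tag{5}$$

**The flow.** Let
$$dR=R\,dm\,R,\qquad R(0)=I.$$
Stop at the first time $\tau\le1$ at which $\|R\|=\Gamma$, or $\operatorname{tr}R^2=2C/\varepsilon$, or $\|\Lambda\|$ exceeds $1-\varepsilon$, or a bound of Lemma 1 fails. Set $\tau=1$ if none of these happens.

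Let $\tilde H=I-m+\int S[R]\,du$. Itô's formula gives $d(\tilde HR-I)=(\tilde HR-I)\,dm\,R$. This linear equation starts at zero, so
$$R^{-1}=I-m+\int S[R]\,du .\tag{6}$$
By continuity, $R$ stays positive definite. All estimates below hold w.o.p. on $[0,\tau]$.

**Step 1: $R^{-1}$ is close to $H$.** For $s\in\{\pm1\}^C$, the martingale $\langle\operatorname{Diag}s,R-I\rangle$ has quadratic variation $O(\Gamma^4)$ by (2). So (F1) gives $\|\operatorname{diag}R-\mathbf1\|_1\lesssim\Gamma^2\sqrt C$. By (3),
$$\Big\|S[R]-\sum_cj_c-\operatorname{Diag}(n\mathbf1)\Big\|\lesssim\zeta\Gamma^2.$$
Since $(n\mathbf1)_c=\operatorname{tr}(\Sigma_cV)/\ell^2$, equation (6) and Lemma 1(iii) yield
$$\|R^{-1}-H\|\lesssim\zeta\Gamma^2.\tag{7}$$

**Step 2: the second moment.** For a fixed $b\in\{\pm1\}^C$, put
$$K=R\operatorname{Diag}\big((I-\Lambda)b\big)R,\qquad y^b=\operatorname{diag}K-b.$$
Then $\|K\|\lesssim\Gamma^2$, $y^b(0)=0$, and
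$$dK=R\,dm\,K+K\,dm\,R+R\big(S[K]-\operatorname{Diag}(\dot\Lambda b)\big)R\,du.$$
By (4), the matrix in parentheses equals $\operatorname{Diag}(\dot\Lambda y^b)$ up to nuclear norm $O(C\zeta\Gamma^2)$. The drift of $y^b$ therefore has $\ell_1$ norm at most
$$\|\dot\Lambda y^b\|_\infty\operatorname{tr}R^2+O(C\zeta\Gamma^4)\lesssim\|y^b\|_1+C\zeta\Gamma^4.$$

Paired with a sign vector $s$, the martingale part of $y^b$ has quadratic variation $O(\Gamma^6)$. Applying (F1) to all $4^C$ pairs $(b,s)$ bounds its $\ell_1$ norm by $O(\Gamma^3\sqrt C)$. Grönwall's inequality and linearity in $b$ now give
$$\|y^b(u)\|_1\lesssim C\zeta\Gamma^4\|b\|_\infty\quad\text{for all }b\in\mathbb R^C\text{ and }u\le\tau\text{ simultaneously}.$$

We may therefore choose $b$ after seeing the trajectory. Take $b=(I-\Lambda(u))^{-1}\mathbf1$. Then $\|b\|_1\le\sqrt C\|b\|_2\le C/\varepsilon$, and $b=\mathbf1+\Lambda b$ gives $\|b\|_\infty\lesssim1$. For this choice $K(u)=R(u)^2$, so
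$$\operatorname{tr}R(u)^2\le C/\varepsilon+o(C).$$
Hence the second stopping condition is not met.

**Step 3: the norm.** For an integer $p\ge2$, the drift of $\operatorname{tr}R^p$ is
$$\frac p2\sum_{i=0}^{p-2}\operatorname{tr}\big(R^{i+2}S[R^{p-i}]\big)\le\frac{p^2}2\operatorname{tr}\big(R^pS[R^2]\big)\lesssim p^2\operatorname{tr}R^p.$$
For the first inequality, work in an eigenbasis of $R$ and use $\alpha^{i+2}\beta^{p-i}+\beta^{i+2}\alpha^{p-i}\le\alpha^p\beta^2+\beta^p\alpha^2$ for $\alpha,\beta>0$. The second inequality is (5).

Thus $\mathbb E\operatorname{tr}R(\tau)^p\le Ce^{O(p^2)}$, and
$$\mathbb P(\|R(\tau)\|=\Gamma)\le Ce^{O(p^2)}\Gamma^{-p}.$$
Since $p$ is an arbitrary constant, w.o.p. the first stopping condition is not met either. So $\tau=1$ whenever $\lambda_*^4\le(1-\varepsilon)\ell^2$. By (7), $H\succeq I/(2\Gamma)$ and $\|H^{-1}-R\|\lesssim\zeta\Gamma^4$.

**Step 4: cluster directions.** Let $z$ range over a net of the unit sphere in the range of $Z$. The conclusions involving $Z$ are asserted, and later used, only when $D\le C^{1-\eta}$.

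The martingale $z^\top(R-I)z$ has quadratic variation $O(\Gamma^4/C)$. So (F1), with $n=C^{1-\eta}$, gives $\|Z^\top RZ-I\|\lesssim\zeta\Gamma^2$.

The process $z^\top R^2z$ has drift $z^\top RS[R^2]Rz\lesssim z^\top R^2z$ by (5). Its martingale part is $O(\zeta\Gamma^3)$ by (2) and (F1). Grönwall's inequality gives $\|RZ\|\lesssim1$. Both bounds transfer to $H^{-1}$. ∎

### B.3. Calibration

From now on $u=1$. Let $\mathcal V$ be the sum of the column spaces of $A$ and $E$, so that $\dim\mathcal V\le2C$.

**Lemma 3.** *W.o.p.,*
$$\max_c|\hat w_c-\operatorname{tr}\bar\Sigma_c|\lesssim\zeta\ell_0,\qquad\sup_{v\in\mathcal V,\ \|v\|=1}|v^\top(\hat V-V)v|\lesssim\zeta C,\qquad\|\hat N-N\|\lesssim\zeta\ell_0^2.$$

*Proof.* Condition on $\mathcal F_T$. The $\delta_{c,t}$ are then independent Gaussians with covariances at most $I/T$. The first bound is (F2) with $x=\log^2C$. For the second, (F2) with $x=O(C)$ and a net of $\mathcal V$ give $O(C/\sqrt T)$.

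For the third, realize $(\delta_c)$ as the endpoint of a process like $E$ with the constant covariances $\bar\Sigma_c(1)$. Lemma 1 applies to this process. Define $m$ and $j_c$ for it with $\ell=\ell_0$. For $a\ne c$,
$$\frac{\hat N_{ac}}{\ell_0^2}=2\int m_{ac}\,dm_{ac}+\int\big((j_c)_{aa}+(j_a)_{cc}\big)\,du.$$
By Lemma 1(ii), the second integrals agree with the off-diagonal part of $N/\ell_0^2$ up to Frobenius norm $O(\zeta)$. The diagonal entries of $N/\ell_0^2$ are at most $1/C$.

By (2) and (F1), all $|m_{ac}|$ stay $O(\log C/\sqrt C)$. For unit $x$, apply (2) with $\Phi_{ac}=x_ax_cm_{ac}1\{a\ne c\}$. The quadratic variation is $O(\log^2C/C^2)$. A net then bounds the operator norm of the matrix of first integrals by $O(\log C/\sqrt C)=O(\zeta)$. ∎

### B.4. Proofs of Theorem 1 and Proposition 1

Lemma 3 gives $\hat\ell=(1+\varepsilon+o(1))\lambda_*^2$. Apply Lemma 2 on a grid of spacing $\ell_0/C$, and take the grid point $\ell$ nearest to $\hat\ell$. Its hypothesis holds because $(1+\varepsilon)^{-2}<1-\varepsilon$.

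Let $P$ be the compression of $I-\hat V/\hat\ell$ to $\mathcal V$, so that $\|P-I\|\lesssim C/\ell_0\le\zeta$. Put
$$H_E=I+(\operatorname{Diag}\hat w-E^\top PE)/\hat\ell .$$
By Lemmas 1 and 3, $\|H_E-H\|\lesssim\zeta$ and $\|H_E\|\lesssim1$. Thus $H_E$ inherits Lemma 2, with $3\Gamma$ in place of $2\Gamma$.

For $x\perp\mathbf1$ we have $Gx=(A+E)x$, and so
$$x^\top\hat Hx=x^\top H_Ex-\frac{\langle Ax,PAx\rangle+2\langle Ax,PEx\rangle}{\hat\ell}.\tag{8}$$
The columns of $A$ lie in the range of $U$, and $\|P-I\|\|E\|\lesssim\sqrt C$. By Lemma 1(iv),
$$|\langle Ax,PEx'\rangle|\lesssim\chi\|Ax\|\|x'\|,\qquad\chi^2=C+\min(k,r).\tag{9}$$

**Part (a).** The form (8) is positive definite on $\ker A\cap\mathbf1^\perp$. This subspace has codimension $\operatorname{rank}A$ in $\mathbf1^\perp$.

**Part (b).** For unit $x$, (8) is at most $O(1)-(\frac12\|Ax\|^2-O(\chi)\|Ax\|)/\hat\ell$. Since $C\lesssim\lambda_*^2$, this is negative when $\|Ax\|\ge c_1(\lambda_*+\sqrt{\min(k,r)})$ and $c_1$ is large. Apply this on the span of the corresponding right singular vectors, and undo the normalization.

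**Part (c).** Now $\chi^2\lesssim\zeta\ell_0$. The cross term in (8) is $O(\sqrt\zeta)(\|Ax\|^2/\hat\ell+\|x\|^2)$, and $\|x\|^2\le3\Gamma x^\top H_Ex$. Since $\sqrt\zeta\,\Gamma\to0$,
$$x^\top\hat Hx=(1\pm o(1))\,x^\top H_Ex-(1\pm o(1))\|Ax\|^2/\hat\ell.\tag{10}$$

Let $v=ZZ^\top x$. Then $Ax=Av$, and $x\perp\mathbf1$ exactly when $v\perp\mathbf1$. For given $v$, the minimum of $x^\top H_Ex$ is
$$v^\top Z(Z^\top H_E^{-1}Z)^{-1}Z^\top v=(1\pm o(1))\|v\|^2,$$
and the minimizer is an injective linear function of $v$.

If $v\ne0$ is spanned by right singular vectors with $s_j\ge(1+\varepsilon)\lambda_*$, then (10) is negative at the minimizer. If $x$ is orthogonal to all right singular vectors with $s_j>\lambda_*$, then $\|Ax\|\le\lambda_*\|v\|$ and (10) is nonnegative. The min–max principle gives both inequalities. ∎

**Proof of Proposition 1.** Let $\hat Hy=-\mu y$ with $\mu>0$ and $\|y\|=1$, and put $\alpha=\|Ay\|/\hat\ell^{1/2}$. Let $\Pi_0$ project onto $\mathbf1^\perp$, and let $H_0$ be the compression of $H_E$ to that space. Then
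$$(H_0+\mu I)y=\big[A^\top P(A+E)y+\Pi_0E^\top PAy\big]/\hat\ell.\tag{11}$$
Applying $I-\Pi$ and using (9) gives $\mu\|(I-\Pi)y\|\lesssim1+\sqrt\zeta\,\alpha$. By (10), $\alpha^2\lesssim1+\mu$, and the $j$-th lowest eigenvalue has $\mu\ge s_j^2/(2\hat\ell)-O(1)$.

These bounds prove the first claim when $s_j/\lambda_*$ exceeds a large constant. Otherwise that claim is trivial. They also prove the second claim when $s_1/\lambda_*$ exceeds a large constant.

Suppose then that $s_1\lesssim\lambda_*$. With $e=\mathbf1/\sqrt C$ and $v\perp e$,
$$H_0^{-1}v=H_E^{-1}v-\frac{e^\top H_E^{-1}v}{e^\top H_E^{-1}e}\,H_E^{-1}e.$$
By Lemma 2, every $v$ in the row space of $A$ satisfies $\|(H_0+\mu I)^{-1}v\|\le\|H_0^{-1}v\|\lesssim\|v\|$. So (9) and (11) give $1\lesssim\alpha+\sqrt\zeta+\Gamma\sqrt\zeta\,\alpha$. Hence $1\lesssim\alpha\lesssim\|\Pi y\|$. ∎

### B.5. Proof of Theorem 2

In each construction, the half-batch differences have the same conditional law under both hypotheses and can be ignored. Coefficients of a loss are regarded as part of the data point.

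If $L$ is the likelihood ratio and $0\le\tilde L\le L$, the total error of any test is at least
$$\mathbb E_0\min(1,\tilde L)\ge\frac{(\mathbb E_0\tilde L)^2}{1+\mathbb E_0\tilde L^2},\tag{12}$$
by Cauchy–Schwarz. If $W$ is a sum of $C$ independent signs, Gaussian linearization and $\cosh x\le e^{x^2/2}$ give
$$\mathbb Ee^{qW^2/(2C)}\le(1-q)^{-1/2}\qquad(0\le q<1).\tag{13}$$

**(a)** Use the loss $\frac12\|\theta\|^2+\langle x,\theta\rangle$ with Gaussian $x$. After subtracting $\theta_t$, the probes play no role and the client averages are sufficient.

Under the null these averages are $\mathcal N(0,\bar\Sigma)$. Under the alternative they are $\mathcal N(z_ca,\bar\Sigma)$, where the $z_c$ are independent signs and
$$a\sim\mathcal N(0,\rho^2\bar\Sigma^2),\qquad\rho^4=\frac{\beta^4}{C\operatorname{tr}\bar\Sigma^2}.$$
Assumption 2 gives $C\|\bar\Sigma\|^2/\operatorname{tr}\bar\Sigma^2\le\kappa C/r\to0$. Hence $\|a\|^2$ concentrates, and $s_1^2=(1+o(1))\beta^2\lambda_*^2$.

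Let $\sigma_i$ be the eigenvalues of $\bar\Sigma$, and put $W=\langle z,z'\rangle$ for an independent copy $(a',z')$. Then
$$\mathbb E_0L^2=\mathbb Ee^{Wa^\top\bar\Sigma^+a'}=\mathbb E\prod_i(1-W^2\rho^4\sigma_i^2)^{-1/2}\le\mathbb Ee^{(1+o(1))\beta^4W^2/(2C)}.$$
This is bounded by (13), and (12) applies.

**(b)** Take $\sigma=1$, fix balanced signs $z_c$, and let $\theta'$ denote the first $k$ coordinates of $\theta$. The null uses the loss of part (a), with minibatch covariance $I$. The alternative adds
$$z_c\big(\langle a,\theta'\rangle-\tfrac14\|\theta'\|^2\big),\qquad a\sim\mathcal N(0,I_k/(CT)).$$
The CU sets $\theta'_t=2\hat a_t$, where $\hat a_t$ is the posterior mean of $a$ under the alternative.

The hypotheses differ only in the first $k$ coordinates of $C^{-1/2}\sum_cz_cg_{c,t}$. Given the past, these are $\mathcal N(0,I_k)$ under the null. Under the alternative they are $\mathcal N(0,(1+p_t)I_k)$, with $p_t=1/(T+t-1)$. The total Kullback–Leibler divergence is at most $\sum_tkp_t^2/4\le k/(4T)\to0$.

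On the other hand, $a-\hat a_t$ equals $Tp_ta$ plus a linear combination of noise vectors independent of $a$, and $Tp_t\ge\frac12$. Its time average is therefore an isotropic Gaussian vector with coordinate variance at least $1/(4CT)$. Thus $s_1^2\ge(1-o(1))k/(4T)$.

**(c)** Let $T=\lceil C^\eta\rceil$ and $\beta=4B^4$. The parameter is $(w,Q)\in\mathbb R^r\times\mathbb R^{r\times CT}$, and the loss is
$$\tfrac12\|w\|^2+\langle x+\sqrt\beta\,Qx',w\rangle.$$
The minibatch means of $x$ and $x'$ are independent Gaussians with identity covariance, and $x'$ has mean zero. Probes have $w=0$ and $\|Q\|\le1$. So gradients lie in $\mathbb R^r$ and have covariance $I+\beta QQ^\top$.

Assumption 2 holds with $\sigma^2=1+\beta$ and $\kappa=(1+\beta)^2$. A net over $Q$ gives $h=O(rCT\log C)\le rC^{1+2\eta}$.

The CU chooses $QQ^\top=P_t$, the projection onto the span of all earlier gradients. Write $\Sigma_t=I+\beta P_t$. Under the null, $x$ has mean zero. Under the alternative, client $c$ has mean $z_ca$, where the $z_c=\pm C^{-1/2}$ are independent and uniform, and
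$$a\sim\mathcal N(0,\rho^2I),\qquad\rho^4=\frac{B^4C}{T^2r}.$$
We take $r$ large in terms of $C$. Then $\lambda_*^4=(1+o(1))Cr/T^2$ and $s_1^2=(1+o(1))\rho^2r$, so $s_1=(B+o(1))\lambda_*$. In the rest of the proof, limits refer to $r\to\infty$ with $C$ fixed.

Let $g_t$ be the matrix of gradients in round $t$. Given $z$ and the past, $a$ is Gaussian with covariance and mean
$$R_t=\Big(\rho^{-2}I+\sum_{s<t}\Sigma_s^{-1}\Big)^{-1},\qquad\hat a_t^z=R_t\sum_{s<t}\Sigma_s^{-1}g_sz .$$
The projections are nested, so $\hat a^z_t$ lies in the range of $P_t$. After whitening, round $t$ is standard normal under the null. Given $z$, it is $\mathcal N(m_z,I+K_z)$, where
$$m_z=\frac{\hat a^z_t\otimes z}{\sqrt{1+\beta}},\qquad K_z=\Sigma_t^{-1/2}R_t\Sigma_t^{-1/2}\otimes zz^\top.$$

Under the alternative, the $CT$ vectors $\Sigma_s^{-1}g_{c,s}$ differ from independent standard normal vectors by $o(\sqrt r)$ in probability. So for some $\epsilon_r\to0$, their Gram matrix is within $\epsilon_rr$ of $rI$ with probability tending to one. Let $\tilde L$ be $L$ restricted to this event. Then $\mathbb E_0\tilde L\to1$.

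The event implies the same bound for the vectors preceding any round $t$. Given that bound,
$$\|m_z\|=O(1),\qquad\langle m_z,m_{z'}\rangle=\frac{(t-1)\rho^4r}{1+\beta}\langle z,z'\rangle^2+o(1).$$
Also $\|K_z\|\le\rho^2\to0$ and $\operatorname{tr}K_zK_{z'}\le\rho^4r\langle z,z'\rangle^2$.

The conditional null expectation of the product of the round-$t$ likelihood ratios for $z$ and $z'$ is $\mathbb Ee^{\langle\mu,\mu'\rangle}$, for independent $\mu\sim\mathcal N(m_z,K_z)$ and $\mu'\sim\mathcal N(m_{z'},K_{z'})$. Gaussian integration evaluates it as
$$\exp\big(\langle m_z,m_{z'}\rangle+\tfrac12\operatorname{tr}K_zK_{z'}+o(1)\big).$$
Conditioning backward through the rounds gives
$$\mathbb E_0\tilde L^2\le(1+o(1))\,\mathbb E\exp\Big(\frac{B^4C}2\Big(\frac1{1+\beta}+\frac1T\Big)\langle z,z'\rangle^2\Big).$$
Once $T\ge4B^4$, this is at most $\sqrt2+o(1)$ by (13). Now (12) completes the proof. ∎

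### B.6. Proof of Proposition 2

Take $d\ge C^{1+\eta}$ and an even $T\ge C^\eta$. Give all clients the loss
$$\tfrac12\|\theta\|^2+\langle x,\theta\rangle+\tfrac12\sqrt\beta\,x_0\|\theta\|^2,$$
where the minibatch means of $x$ and $x_0$ are independent standard normals. On the unit ball, $\Sigma(\theta)=I+\beta\theta\theta^\top$. The assumptions hold with $r=d$, $\kappa=(1+\beta)^2$ and $h=O(d\log C)$.

Fix a unit vector $v\perp\mathbf1$. Probe at zero for $T/2$ rounds. Afterwards probe at the unit vector $\theta$ along $\sum_{t\le T/2}g_tv$. Multiply gradients by $\sqrt T$. Then
$$\bar\Sigma=I+\tfrac\beta2\theta\theta^\top,\qquad\lambda_*^2=(1+o(1))\sqrt{Cd},\qquad\langle\theta,Ev\rangle^2=(1+o(1))d/2.$$

Let $Q$ be an orthonormal basis of $\{\mathbf1,v\}^\perp$. The probes depend only on the noise in direction $v$. So given $\theta$ and $Ev$, the columns of $EQ$ are independent $\mathcal N(0,\bar\Sigma)$.

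Put $M=E^\top E-(\operatorname{tr}\bar\Sigma)I$. By (F2) and a net, with probability tending to one,
$$\|Q^\top Mv\|\ge\big(\tfrac12\sqrt\beta-o(1)\big)\sqrt{Cd},\qquad\|Q^\top MQ\|\le c_0\sqrt{Cd},$$
where $c_0$ is an absolute constant. Also $v^\top Mv=o(\sqrt{Cd})$ by (1).

Test $M$ on $(v+Qy)/\sqrt2$, where $y$ is the unit vector along $Q^\top Mv$. This shows that its largest eigenvalue on $\mathbf1^\perp$ is at least $\frac12(\sqrt\beta-c_0-o(1))\sqrt{Cd}$. By interlacing, the second largest is at most $c_0\sqrt{Cd}$. These eigenvalues are the squared singular values of the centered profile, shifted by $\operatorname{tr}\bar\Sigma$. Taking $\beta$ large proves the claim. ∎
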